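Claude

*Autonomous unpublished manuscript*

*Running head:* NO GENE LENGTH IDENTIFIES THE TREE

# When rates vary across both genes and sites, no gene length is enough to identify the tree

**Keywords:** Phylogenetics; Mixture Model; Partitioned Data; Rates Across Sites; Model Identifiability

## Abstract

Multigene analyses commonly give each gene its own overall rate and let the rates of sites within a gene follow a gamma distribution. Either kind of variation alone leaves the tree identifiable. We show that together they do not, whatever the common length of the genes. For almost every time-reversible rate matrix, every irrational gamma shape, every gene length and any two topologies, there are branch lengths and two nearly equal distributions of gene rates that give exactly the same distribution of whole-gene alignments. No method is then consistent on all trees as genes are added, even if it is told the rate matrix, the shape and the gene boundaries. With three or more states the condition on the shape is exact: some finite gene length suffices if and only if the shape is rational. For log-normal site rates there are no exceptional parameter values. The effect is confined to very short edges. For almost every gamma shape, the gene length needed to resolve edges of length $f$ lies between a positive power of $\log(1/f)$ and a constant multiple of $\log(1/f)$.

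---

Rates of molecular evolution vary on two scales. Within a gene some sites change much faster than others, and this is usually described by a gamma distribution (Yang, 1993). Whole genes also run fast or slow, and combined analyses allow for this by multiplying all branch lengths by a gene-specific factor (Yang, 1996). The general time-reversible model with gamma rates (GTR+$\Gamma$) and gene multipliers is a standard description of multigene data. As such data accumulate, the genes become more numerous but not longer. The most that can be learned from genes of $m$ sites is therefore the probability distribution of the entire alignment of a random gene, which we call the *gene distribution*.

Matsen and Steel (2007) showed that, under the two-state symmetric (CFN) model, a mixture of branch length sets on one tree can produce exactly the site pattern frequencies of another tree. They then considered data whose partition into genes is known, with gene-specific branch lengths and possibly rates across sites within each gene. Genes of one site give an ordinary mixture, while a gene of unlimited length determines the tree. For intermediate lengths they observed that a majority vote over genes succeeds, provided some method favors the true tree on each gene. This leaves the question of whether any fixed gene length is enough to identify every tree.

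There are good reasons to expect that one is. Without gene multipliers, the GTR+$\Gamma$ model for DNA is identifiable from single sites (Allman et al., 2008). Without site rates, two sites per gene suffice, since they give an unbiased estimate of a quadratic four-point statistic of the kind introduced by Cavender and Felsenstein (1987). Roch et al. (2019) proved that partitioned maximum likelihood and gene tree summary methods can fail at every fixed gene length, and they singled out consistency at fixed length as a largely open problem. In their examples, however, the tree is identifiable and the fault lies with the methods.

Here we show that once both kinds of rate variation are present, no method can succeed. Fix a rate matrix $Q$ outside a set of measure zero; the CFN model and the Kimura three-parameter model with distinct rates are also allowed. Fix an irrational shape $\alpha$, a gene length $m$, and a distribution $\nu$ of gene multipliers, such as a gamma, log-normal or uniform distribution. Take almost any tree $\tau_0$ with branch lengths, resolved or not. Then

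> for any two trees $\tau$ and $\tau'$ sufficiently near $\tau_0$, there is a distribution $\nu^*$ of multipliers such that $(\tau,\nu^*)$ and $(\tau',\nu)$ have exactly the same gene distribution.

The ratio of $\nu^*$ to $\nu$ can be kept as close to one as we wish. The precise statement is Theorem 6.

When $\tau_0$ is a star, $\tau$ and $\tau'$ can have any two topologies. When $\tau_0$ has a single unresolved vertex of degree four, only one edge needs to be short. When $\tau_0$ is binary, the theorem says that ratios of branch lengths are unidentifiable at almost every parameter value. The examples fill an open set of branch lengths, and they involve no heterotachy, since every site evolves on a scaled copy of one tree. For biologists, this means that a slight error in the assumed distribution of gene rates can make a wrong resolution of a very short edge fit perfectly. No test of model adequacy can detect the error, including tests that use the dependence among sites of a gene.

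The irrationality of $\alpha$ is needed. If $\alpha=a/b$ in lowest terms and there are at least three states, the least gene length that identifies all binary topologies lies between $b$ and $8ab$ (Corollary 7). This is of no help when $\alpha$ is a free parameter. Other site rate distributions fail too. No gene length suffices for any log-normal distribution, or for CFN quartets with just two rate categories in irrational ratio (Proposition 8). Table 1 collects the results.

Proposition 8 also bears on Matsen and Steel's question of whether exact mimicry occurs with four states. For almost every $Q$, a mixture of proportional branch length sets on one topology can reproduce exactly the site pattern frequencies of ordinary GTR+$\Gamma$ on another, with the same $Q$.

How short must the misleading edges be? Suppose that distances between taxa stay in a fixed range. Then genes of $O(\log(1/f))$ sites resolve all edges of length $f$, and the number of genes required is polynomial in $1/f$. For almost every DNA rate matrix this remains true when each gene has its own branch lengths and its own unknown shape (Proposition 4). In the other direction, Theorem 6 is quantitative, and for almost every $\alpha$ it shows that a positive power of $\log(1/f)$ is necessary. Each gene length thus has a positive limit of resolution that no number of genes can overcome, but this limit falls at least exponentially with the length. For genes of hundreds of sites we do not suggest that exact mimicry is a likely source of error in practice.

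The proofs start from the fact that genes of $m$ sites reveal exactly the averages, over genes, of the polynomials of degree at most $m$ in the site pattern probabilities. Under gamma rates these probabilities are linear combinations of the functions $(1+s\ell/\alpha)^{-\alpha}$ of the multiplier $s$. For distinct $\ell$ these functions have distinct branch points in the complex plane, and for irrational $\alpha$ they satisfy no polynomial relation at all. The gene distribution is then an interior point of the set of attainable mixtures, so a small change of tree can be absorbed by a change of $\nu$.

This last step adapts the argument by which Steel et al. (1994) proved non-identifiability for single sites under the CFN model. The new ingredient is independence in every degree, with a quantitative bound (Lemma 9). Our positive results use unbiased estimates of polynomials, as Sumner et al. (2017) do for invariants. Combining such estimates with polynomial approximation is a known device in statistics (Lepski et al., 1999), and the use of two eigenvalues to recover the gamma shape is due to Wu and Susko (2010).

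The earlier non-identifiability results closest to ours all concern single sites. They include those of Štefankovič and Vigoda (2007) and Matsen et al. (2008) for topologies, and of Evans and Warnow (2004) for branch lengths. The known positive results each exclude our setting. Some bound the number of mixture classes (Allman et al., 2012; Rhodes and Sullivant, 2012). Others require large trees with edge lengths bounded below (Mossel and Roch, 2013), or equal rates across genes (Dasarathy et al., 2015). The Jukes–Cantor and Kimura two-parameter models have linear tests, which identify the topology in every mixture (Štefankovič and Vigoda, 2007), so some rate matrices must be excluded from our theorem.

Several questions remain. We have not determined the exponent of $\log(1/f)$, and the one in our lower bound is very small. For DNA, our result on discrete rate categories needs many more than the four commonly used. It would also be useful to classify the exceptional rate matrices, and to know whether logarithmic genes suffice when each gene has its own rate matrix.

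## Appendix

After setting up coordinates, we prove the two positive results and then the results on mimicry. The analytic lemma behind the main theorem comes last.

The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $m$. For a polynomial $F$, we write $\|F\|$ for the largest absolute value of a coefficient.

### *Spectral coordinates and gene distributions*

Let $Q$ be an irreducible reversible rate matrix on $\kappa\ge2$ states, with stationary distribution $\pi$. Write its eigenvalues as $-\lambda_i$, where $0=\lambda_0<\lambda_1\le\dots\le\lambda_{\kappa-1}$. Choose right eigenvectors $u_0=1,u_1,\dots,u_{\kappa-1}$ that are orthonormal with respect to $\pi$.

A *tree* $\tau$ is an unrooted tree with leaves $1,\dots,n$, where $n\ge4$, with no vertices of degree two and with positive edge lengths $t_e$. Site rates $r\ge0$ have mean one and Laplace transform $G(x)=\mathbb E\,e^{-rx}$, so $G$ is 1-Lipschitz on $[0,\infty)$. For gamma rates of shape $\alpha$,
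$$G(x)=(1+x/\alpha)^{-\alpha}.$$

A gene has a multiplier $s>0$ drawn from a distribution $\nu$. Given $s$, its $m$ sites are independent. Each site draws its own rate $r$ and evolves at stationarity with branch lengths $rst_e$. The resulting gene distribution is denoted $P_m(\tau,\nu)$. We do not normalize the mean of $\nu$, since doing so only rescales $\tau$.

Let $X_1,\dots,X_n$ be the leaf states at one site. For $\mathbf k\in\{0,\dots,\kappa-1\}^n$ define
$$q_{\mathbf k}(s;\tau)=\mathbb E\Big[\prod_j u_{k_j}(X_j)\,\Big|\,s\Big],\qquad \mu_{\mathbf k}=\sum_x\pi_x\prod_j u_{k_j}(x).$$
The $q_{\mathbf k}$ are an invertible linear transform of the site pattern probabilities, and $q_{\mathbf 0}=1$. Insert the expansion
$$e^{tQ}(x,y)=\sum_i e^{-\lambda_it}u_i(x)u_i(y)\pi_y$$
on every edge and average over $r$. This gives
$$q_{\mathbf k}(s;\tau)=\sum_{\omega\to\mathbf k}\mu_\omega\,G(s\ell_\omega),\qquad \ell_\omega=\sum_e\lambda_{\omega(e)}t_e. \tag{1}$$
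The sum is over labelings $\omega$ of the edges by $0,\dots,\kappa-1$ that agree with $\mathbf k$ on the pendant edges. The coefficient $\mu_\omega$ is the product, over internal vertices $v$, of $\sum_x\pi_x\prod_{e\ni v}u_{\omega(e)}(x)$. Setting $s=0$ shows that
$$\sum_{\omega\to\mathbf k}\mu_\omega=\mu_{\mathbf k}. \tag{2}$$
If two leaves $j,j'$ are at distance $d$ in a given gene, multiplier included, then for that gene
$$\mathbb E\,[u_i(X_j)u_{i'}(X_{j'})]=\begin{cases}G(\lambda_id)&\text{if } i=i',\\0&\text{otherwise.}\end{cases} \tag{3}$$

The first lemma allows the branch lengths and site rate distribution to vary between genes in any way.

**Lemma 1.** *Every polynomial of degree at most $m$ in the coordinates $q_{\mathbf k}$ of a gene has an unbiased estimator based on $m$ sites of that gene. Two models with the same $Q$ have the same gene distribution if and only if every monomial of degree at most $m$ in the $q_{\mathbf k}$ has the same mean over genes in both.*

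*Proof.* To estimate a monomial, use a different site for each factor $q_{\mathbf k}$ and multiply the corresponding values $\prod_ju_{k_j}(X_j)$. Conversely, the probability of an alignment for a given gene is a product of $m$ pattern probabilities. It is therefore a polynomial of degree at most $m$ in the $q_{\mathbf k}$, with coefficients determined by $Q$. ∎

For example, suppose that site rates are constant, and let $q_{jj'}=e^{-\lambda_1d_{jj'}}$ be the coordinate in (3). Then $q_{12}q_{34}-q_{13}q_{24}$ is positive for every gene on $12|34$ and negative for every gene on $13|24$. Thus two sites identify the topology.

Call $Q$ *regular* if its eigenvalues are distinct and, for every $n$, each coordinate $q_{\mathbf k}$ with $\mu_{\mathbf k}=0$ vanishes on all trees. For such a $Q$ the only coordinates that vary are those indexed by
$$\mathcal S=\{\mathbf k\neq\mathbf 0:\mu_{\mathbf k}\ne0\}.$$

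**Lemma 2.** *For each $\kappa\ge2$, almost every reversible rate matrix is regular. So are the CFN matrix and every Kimura three-parameter matrix with three distinct positive rates.*

*Proof.* In the two group-based cases the eigenvalues are distinct and the $u_i$ can be taken to be group characters. By translation invariance, $q_{\mathbf k}=0$ unless $\prod_ju_{k_j}$ is the trivial character, and in that case $\mu_{\mathbf k}=1$.

In general, if $\mathbf k$ has at most two nonzero entries, (3) shows that $\mu_{\mathbf k}=0$ implies $q_{\mathbf k}=0$. It is therefore enough to show that $\mu_{\mathbf k}\neq0$ almost everywhere when $\mathbf k$ has $p\ge3$ nonzero entries.

The matrix $O_{xi}=\sqrt{\pi_x}\,u_i(x)$ belongs to the analytic manifold $\mathcal O$ of orthogonal matrices whose column $0$ is positive, and
$$\mu_{\mathbf k}=\sum_x O_{x0}^{\,2-p}\prod_{j:\,k_j\ne0}O_{xk_j}.$$
Choose an orthogonal matrix whose column $0$ is zero in one row $x$ and positive elsewhere, and whose row $x$ has no other zero. Approach it from within $\mathcal O$. The term for $x$ is unbounded and the other terms are bounded, so $\mu_{\mathbf k}$ is not identically zero. The two components of $\mathcal O$ are exchanged by negating column $1$, which changes at most the sign of $\mu_{\mathbf k}$. By analyticity, the zeros of $\mu_{\mathbf k}$ form a null set.

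The matrix $Q$ is a smooth function of $(O,\lambda_1,\dots,\lambda_{\kappa-1})$. This parameter space has the same dimension, $\binom\kappa2+\kappa-1$, as the space of reversible rate matrices, so null sets map to null sets. There are countably many $\mathbf k$ as $n$ varies, and repeated eigenvalues also occur only on a null set. ∎

### *Gene lengths that identify the topology*

In this section all genes share a binary topology and a known $Q$, but their branch lengths need not be proportional.

**Proposition 3.** *Suppose that $Q$ has two distinct nonzero eigenvalues and that site rates are gamma with shape $\alpha=a/b$, where $a$ and $b$ are positive integers. If $m\ge8ab$, two different binary topologies never give the same gene distribution, however the branch lengths are distributed over genes.*

*Proof.* Choose $\lambda>\lambda'$ among the nonzero $\lambda_i$ and put $\rho=\lambda'/\lambda$. For a pair of leaves at distance $d$ in a gene, let
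$$x=1+\lambda d/\alpha,\qquad x'=1-\rho+\rho x.$$
By (3), the gene has coordinates $q=x^{-\alpha}$ and $q'=(x')^{-\alpha}$. Thus $x^a=q^{-b}$ and $(x')^a=(q')^{-b}$.

Let $\zeta$ and $\xi$ range over the $a$th roots of unity. For $i=0,1$ define
$$H_i(x,Y)=\sum_\zeta(\zeta x)^i\prod_{\xi\ne\zeta}\big(Y-(1-\rho+\rho\xi x)^a\big).$$
These polynomials have real coefficients and are unchanged when $x$ is multiplied by an $a$th root of unity. Hence they are polynomials in $x^a$ and $Y$, of degree at most $a$ in each.

At $Y=(x')^a$ only the term $\zeta=1$ survives, so $H_1=xH_0$. For $\xi\ne1$ the triangle inequality gives $|1-\rho+\rho\xi x|<x'$. The factors in the surviving term therefore have positive real part. They are permuted by conjugation, so $H_0>0$.

Multiplying by $(qq')^{ab}$, we obtain polynomials $A_0,A_1$ in $(q,q')$, of degree at most $2ab$, with $A_0>0$ and $A_1=xA_0$ for every $d$.

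Two different binary topologies disagree on some quartet, which we may label so that one displays $12|34$ and the other $13|24$. Indexing the quantities above by pairs of leaves, consider
$$(x_{13}+x_{24}-x_{12}-x_{34})\,A_0^{12}A_0^{34}A_0^{13}A_0^{24}.$$
This is a polynomial of degree at most $8ab$ in the coordinates. By the four-point condition it is positive for every gene on the first topology and negative for every gene on the second. Lemma 1 completes the proof. ∎

The next result uses Bernstein's approximation theorem, in the several-variable form due to Siciak (1962): *a function that is real analytic near a finite union of closed boxes in $\mathbb R^p$ can be approximated uniformly on that union, with error at most $Ce^{-cm}$, by polynomials of degree at most $m$.*

**Proposition 4.** *Fix $K>1$. Consider $L$ independent genes in which all distances between leaves lie in $[1/K,K]$. Assume that either*

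*(a) the genes share a known site rate distribution, or*

*(b) $Q$ has two distinct nonzero eigenvalues, and each gene has gamma site rates with its own unknown shape in $[1/K,K]$.*

*There is a constant $C$, independent of $n$, such that the following holds for $0<f\le1/2$ and $0<\gamma<1$. If each internal edge has length at least $f$ on average over the genes, and*
$$m\ge C\log(1/f),\qquad L\ge f^{-C}\log(n/\gamma),$$
*then the topology can be recovered with probability at least $1-\gamma$.*

*Proof.* We first show that the distance $d$ between two leaves in a gene is an analytic function of at most two coordinates. In case (a) this follows from (3), since $G$ is analytic with negative derivative on $(0,\infty)$.

In case (b), take $\lambda$, $\rho$ and the coordinates $q,q'$ as in the previous proof, and put $z=\lambda d/\alpha$. Then
$$\frac{\log q'}{\log q}=\frac{\log(1+\rho z)}{\log(1+z)}.$$
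The logarithmic derivative of the right side is $(\chi(\rho z)-\chi(z))/z$, where $\chi(z)=z/((1+z)\log(1+z))$. It is positive, because $1/\chi$ has derivative $(z-\log(1+z))/z^2>0$. Hence $z$ is an analytic function of $(q,q')$ on an open set containing all possible values. So are $\alpha=-\log q/\log(1+z)$ and $d=\alpha z/\lambda$.

The allowed values of the coordinates form a compact set. Cover it by finitely many nondegenerate boxes inside the domain of analyticity. The approximation theorem gives a polynomial of degree $m_0\le C\log(1/f)$ that is within $f/8$ of $d$ on these boxes. Being bounded on a fixed box, this polynomial has coefficients of size at most $e^{Cm_0}$. Its estimator from Lemma 1 is therefore bounded by a fixed power of $1/f$.

Average this estimator over the genes, for each pair of leaves. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ every average is within $f/4$ of the average distance for that pair. The average distances form a tree metric on the true topology with internal edges at least $f$. In each quartet, the correct sum of two distances is smaller than the other two sums by at least $2f$, while each sum is estimated to within $f/2$. All quartets are thus recovered, and they determine the topology. ∎

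### *Genes mimicking a tree of a different topology*

We return to genes that differ only in their multipliers, and we assume that $Q$ is regular. Fix a tree $\tau_0$, not necessarily binary. Fix also a distribution $\nu$ with finite mean such that $d\nu\ge c_0\,ds$ on some nondegenerate compact interval $I\subset(0,\infty)$, where $c_0>0$. Constants may now depend on $Q$, $G$, $\tau_0$ and $\nu$.

A tree $\tau$ is *$\varepsilon$-close* to $\tau_0$ if its topology equals or refines that of $\tau_0$ and each edge length differs from that in $\tau_0$ by at most $\varepsilon$. An edge absent from $\tau_0$ is counted as having length zero there.

For $0<\eta<1$, say that *mimicry holds with radius $\varepsilon$ and tolerance $\eta$* if, for all $\tau,\tau'$ that are $\varepsilon$-close to $\tau_0$, there is a probability distribution $\nu^*$ with
$$(1-\eta)\nu\le\nu^*\le(1+\eta)\nu\qquad\text{and}\qquad P_m(\tau,\nu^*)=P_m(\tau',\nu).$$

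Let $g(s;\tau)$ be the column vector of all monomials of degree at most $m$ in the $q_{\mathbf k}(s;\tau)$, $\mathbf k\in\mathcal S$, including the constant $1$. Let $\sigma_m$ be the least eigenvalue of
$$W_0=\int_Ig(s;\tau_0)\,g(s;\tau_0)^{\mathsf T}\,ds.$$
Thus $\sigma_m>0$ exactly when these monomials are linearly independent on $I$ for the tree $\tau_0$.

**Lemma 5.** *There is a constant $C$, independent of $m$ and $\eta$, such that if $\sigma_m>0$, then mimicry holds with radius $\eta\sigma_me^{-Cm}$ and tolerance $\eta$.*

*Proof.* Let $\tau$ and $\tau'$ be $\varepsilon$-close to $\tau_0$. Regard $\tau_0$ as having the topology of $\tau$, with some lengths zero. Since $G$ is 1-Lipschitz, (1) shows that $|q_{\mathbf k}(s;\tau)-q_{\mathbf k}(s;\tau_0)|$ is at most a constant times $s\varepsilon$. The coordinates are uniformly bounded, so in Euclidean norm
$$|g(s;\tau_0)|\le e^{C_1m},\qquad |g(s;\tau)-g(s;\tau_0)|\le e^{C_1m}s\varepsilon,$$
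and likewise for $\tau'$. Put
$$W=\int_Ig(s;\tau)\,g(s;\tau_0)^{\mathsf T}ds,\qquad v=\int\big(g(s;\tau')-g(s;\tau)\big)\,d\nu(s).$$
Both $|v|$ and the operator norm of $W-W_0$ are at most $e^{C_2m}\varepsilon$.

Take $\varepsilon=\eta\sigma_me^{-Cm}$ with $C$ large. Then $W$ is invertible, and its inverse has norm at most $2/\sigma_m$. The function $\psi(s)=g(s;\tau_0)^{\mathsf T}W^{-1}v$ satisfies
$$|\psi(s)|\le2e^{(C_1+C_2)m}\varepsilon/\sigma_m\le\eta c_0.$$
Define $d\nu^*=d\nu+\mathbf 1_I\,\psi\,ds$. This measure lies between $(1-\eta)\nu$ and $(1+\eta)\nu$, and
$$\int g(s;\tau)\,d\nu^*=\int g(s;\tau)\,d\nu+v=\int g(s;\tau')\,d\nu.$$
The constant monomial shows that $\nu^*$ has mass one. By regularity, the coordinates outside $\mathcal S\cup\{\mathbf 0\}$ vanish on both trees. Lemma 1 now gives equality of the gene distributions. ∎

Call $\tau_0$ *generic* if the numbers $\ell_\omega$ in (1) are distinct for distinct labelings $\omega$ of its edges. Since the $\lambda_i$ are distinct, this excludes only finitely many hyperplanes of branch lengths for each topology.

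Given a polynomial $F$ of degree at most $m$ in the $q_{\mathbf k}$, $\mathbf k\in\mathcal S$, let $\widetilde F$ be the polynomial in new variables $y_\omega$ obtained by substituting $q_{\mathbf k}=\sum_{\omega\to\mathbf k}\mu_\omega y_\omega$. Different $\mathbf k$ involve disjoint sets of variables, and by (2) each involves a variable with $\mu_\omega\neq0$. Keeping one such variable for each $\mathbf k$ and setting the others to zero recovers $F$, with its variables rescaled by nonzero constants. Hence
$$\|\widetilde F\|\ge e^{-Cm}\|F\|. \tag{4}$$

**Theorem 6.** *Let $Q$ be regular, let $\tau_0$ be a generic tree with $E$ edges, and let site rates be gamma with shape $\alpha$. Put*
$$\delta_m=\min_{1\le j\le m}|\sin(\pi j\alpha)|,\qquad B=2\kappa^E.$$
*There is a constant $C$ such that, for every $m$ with $\delta_m>0$ and every $0<\eta<1$, mimicry holds with tolerance $\eta$ and radius*
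$$\varepsilon=\eta\exp\big(-Cm^B\log(2/\delta_m)\big).$$
*In particular, if $\alpha$ is irrational, mimicry holds with a positive radius at every gene length.*

*Proof.* Let $F$ be a polynomial of degree at most $m$ in the $q_{\mathbf k}$, $\mathbf k\in\mathcal S$, whose coefficient vector has Euclidean norm one. Then $\|F\|\ge e^{-Cm}$. Let $h(s)$ be its value at the coordinates $q_{\mathbf k}(s;\tau_0)$. The number $\sigma_m$ is the minimum of $\int_Ih^2$ over all such $F$.

By (1), $h$ is the value of $\widetilde F$ at
$$y_\omega=G(s\ell_\omega)=\beta_\omega^{\alpha}(s+\beta_\omega)^{-\alpha},\qquad\beta_\omega=\alpha/\ell_\omega.$$
Only nonzero labelings occur. There are at most $\kappa^E-1$ of them, and their $\beta_\omega$ are distinct and positive. Absorbing the factors $\beta_\omega^\alpha$ changes each coefficient by a factor between $e^{-Cm}$ and $e^{Cm}$. So (4) and Lemma 9 give
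$$\max_I|h|\ge\Delta,\qquad\text{where }\Delta=\exp\big(-Cm^B\log(2/\delta_m)\big).$$
Also $|h'|\le e^{Cm}$ on $I$. Hence $|h|\ge\Delta/2$ on a subinterval of length at least $e^{-Cm}\Delta$, and $\sigma_m\ge e^{-Cm}\Delta^3$. Apply Lemma 5. ∎

Adding a fixed proportion of invariable sites applies the same affine map to the coordinates on both trees. By Lemma 1, the theorem therefore holds for GTR+$\Gamma$+I as well.

Nor does it help to treat the multipliers as fixed unknown parameters. Suppose that an estimator of the topology were consistent for every tree and every sequence of multipliers in $I$. By dominated convergence it would be consistent when the multipliers are drawn independently from any distribution on $I$. Theorem 6, with $\nu$ uniform on $I$, rules this out.

We say that a gene length *identifies the topology* in a class of pairs $(\tau,\nu)$ if pairs with different topologies always have different gene distributions.

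**Corollary 7.** *Fix $n\ge4$, a regular $Q$, and gamma site rates of shape $\alpha$.*

*(i) If $\alpha$ is irrational, no gene length identifies the topology among binary trees. If $\kappa\ge3$ and $\alpha=a/b$ in lowest terms, the least length that does so lies between $b$ and $8ab$.*

*(ii) Let $m(f)$ be the least length that identifies the topology among binary trees with pendant edges in $[1/2,1]$, internal edges in $[f,1]$ and multipliers in $[1/2,2]$. If $\alpha$ is irrational and not a Liouville number, as is the case for almost every $\alpha$, then for all small $f$,*
$$c\,\big(\log(1/f)\big)^{1/(2\kappa^n+1)}\le m(f)\le C\log(1/f).$$

*Proof.* Let $\tau_0$ be a generic star with edges in $[1/2,1]$, let $\nu$ be uniform on $[1/2,2]$, and let $\eta=1/2$. Any two binary topologies, given these pendant lengths and internal edges of length $f\le\varepsilon$, are $\varepsilon$-close to $\tau_0$.

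We have $\delta_m>0$ for all $m$ if $\alpha$ is irrational, and for $m<b$ if $\alpha=a/b$. A regular $Q$ with $\kappa\ge3$ has two distinct nonzero eigenvalues. So Theorem 6 and Proposition 3 give (i).

In (ii), the hypothesis on $\alpha$ means that $\delta_m\ge cm^{-C}$. By Theorem 6, length $m$ fails whenever $f\le\exp(-Cm^{2\kappa^n+1})$, which gives the lower bound. The upper bound follows from Proposition 4(a), applied with $K=2n$ and with $f/2$ in place of $f$. ∎

### *Other distributions of site rates*

**Proposition 8.** *Let $Q$ be regular. For every tolerance, mimicry holds with some positive radius in each of the following cases.*

*(a) Site rates are constant, $m=1$, and $\tau_0$ is generic.*

*(b) Site rates have a nondegenerate log-normal distribution, $m$ is arbitrary, and $\tau_0$ is generic.*

*(c) Site rates take values $r_1,\dots,r_R$ with positive probabilities, and the numbers $r_l\lambda_i$, $i\ge1$, are linearly independent over $\mathbb Q$. Either $R\ge|\mathcal S|$, or $Q$ is the CFN matrix, $n=4$ and $R\ge2$. Here $m$ is arbitrary and $\tau_0$ is almost any star.*

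In (a) each gene is a single site, so $\nu$ acts as a distribution of rates across sites. Taking $\nu$ to be gamma gives the statement about ordinary GTR+$\Gamma$ in the main text.

*Proof.* By Lemma 5 it is enough to show that $\sigma_m>0$.

(a) The functions $1$ and $e^{-s\ell_\omega}$, $\omega\ne0$, are linearly independent. Now use (4).

(b) By (4), it suffices to show that $G(\ell_1s),\dots,G(\ell_Ns)$ satisfy no polynomial relation on $I$ when the $\ell_i$ are distinct and positive. A relation would extend to $s\ge0$ by analyticity and continuity. All moments of $r$ are finite, so the relation would also hold between the formal Taylor series at $0$. The series of $G$ is $\sum_p\phi_px^p$, where for some $w>1$,
$$\phi_p=(-1)^pw^{p(p-1)/2}/p!.$$

Let $F$ be a nonzero relation between these series of least degree $d$. Let $\sum_jc_{ij}s^j$ be the result of substituting the series into $\partial_iF$. By minimality of $d$, not all $c_{ij}$ are zero.

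Fix $J$ and let $p>2J$. The coefficient of $s^p$ in the relation is a sum over the monomials of $F$ and over decompositions $p=p_1+p_2+\cdots$, with one part for each factor of the monomial. The decompositions having a part of size at least $p-J$ have exactly one such part, and together they contribute
$$\sum_i\sum_{j\le J}c_{ij}\,\ell_i^{\,p-j}\phi_{p-j}.$$
For every other decomposition,
$$\frac{\prod_l|\phi_{p_l}|}{|\phi_p|}=\frac{p!}{\prod_lp_l!}\,w^{-\frac12\sum_lp_l(p-p_l)}\le\frac{p!}{\prod_lp_l!}\,w^{-p(J+1)/2}.$$
The whole coefficient is zero. Dividing by $\phi_p$ and summing the multinomial coefficients, we find that as $p\to\infty$,
$$\sum_i\sum_{j\le J}c'_{ij}\,\frac{p!}{(p-j)!}\,(\ell_iw^{-j})^p=O\Big(\big(d\,w^{-(J+1)/2}\max_i\ell_i\big)^p\Big), \tag{5}$$
where $c'_{ij}=c_{ij}(-\ell_i)^{-j}w^{j(j+1)/2}$.

Among all pairs $(i,j)$ with $c_{ij}\ne0$, finitely many maximize $\ell_iw^{-j}$. Take the one with largest $j$, which is unique because the $\ell_i$ are distinct. For every $J\ge j$, its term dominates the left side of (5) as $p\to\infty$. For sufficiently large $J$ it also dominates the right side, a contradiction.

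(c) For almost every choice of pendant lengths $t_j$, the numbers $r_l\lambda_it_j$ are linearly independent over $\mathbb Q$. The functions $\theta_{lij}=e^{-sr_l\lambda_it_j}$ then satisfy no polynomial relation, since distinct monomials in them are distinct exponentials. If $w_l$ is the probability of $r_l$, we have
$$q_{\mathbf k}=\mu_{\mathbf k}\sum_lw_l\prod_{j:\,k_j\ne0}\theta_{lk_jj}.$$
It suffices to find one point $\theta$ at which this polynomial map to $\mathbb R^{\mathcal S}$ has surjective derivative, since its image then lies in no algebraic hypersurface.

If $R\ge|\mathcal S|$, assign a different category $l$ to each $\mathbf k\in\mathcal S$. In that category set $\theta_{lij}=1$ when $k_j=i$, and $\theta_{lij}=0$ otherwise. Differentiate with respect to one of the variables set to $1$. The result is nonzero in coordinate $\mathbf k$, and is otherwise supported on indices obtained from $\mathbf k$ by replacing entries with zero. These derivatives form a triangular matrix with nonzero diagonal.

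For CFN quartets, the seven coordinates are indexed by the six pairs of leaves and by $1234$. Set the variables of the first category to $(1,0,0,0)$ and those of the second to $(0,1,1,1)$. Up to nonzero factors, the first gives derivatives equal to the basis vectors $e_{12},e_{13},e_{14}$. The second gives
$$e_{23}+e_{24},\quad e_{23}+e_{34},\quad e_{24}+e_{34},\quad e_{12}+e_{13}+e_{14}+e_{1234}.$$
These seven vectors are independent. ∎

### *An independence lemma*

We use the following consequence of the two-constants theorem (Ransford, 1995, Section 4.3). *Let $\Omega\subset\mathbb C$ be an open rectangle or half-plane containing a nondegenerate segment $J$ and a compact set $Z$. There is $\theta>0$ such that any holomorphic function on $\Omega$, bounded in modulus by $1$ on $\Omega$ and by $\epsilon\le1$ on $J$, is bounded by $\epsilon^\theta$ on $Z$.*

**Lemma 9.** *Let $\alpha>0$, let $\beta_1<\dots<\beta_N$ be real, and let $I\subset(-\beta_1,\infty)$ be a nondegenerate compact interval. There is a constant $C$ such that, whenever $\delta_m>0$, every polynomial $F$ of degree at most $m$ in $N$ variables satisfies*
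$$\max_{s\in I}\big|F\big((s+\beta_1)^{-\alpha},\dots,(s+\beta_N)^{-\alpha}\big)\big|\ge\|F\|\exp\big(-Cm^{2N+1}\log(2/\delta_m)\big).$$

*Proof.* We use induction on $N$. For $N=0$ the polynomial is constant and there is nothing to prove. Normalize so that $\|F\|=1$. Let $h(s)$ be the function inside the absolute value and let $\epsilon=\max_I|h|$. We may assume that $\epsilon\le1$.

Write $F=\sum_{k=0}^my_1^kF_k(y_2,\dots,y_N)$, and correspondingly
$$h(s)=\sum_{k=0}^m(s+\beta_1)^{-\alpha k}h_k(s).$$
Fix $0<r\le1$, with $r<\beta_2-\beta_1$ if $N\ge2$. Each $h_k$ is holomorphic and bounded by $e^{Cm}$ on the disc $|s+\beta_1|<r$. We will continue $h$ around $-\beta_1$ a total of $m$ times in order to separate the $h_k$.

Let $J=[-\beta_1+re^{-2},\,-\beta_1+re^{-1}]$. Choose an open rectangle containing $I\cup J$ whose closure lies in $\operatorname{Re}s>-\beta_1$. On this rectangle $h$ is holomorphic and bounded by $e^{Cm}$. The two-constants theorem gives $|h|\le e^{Cm}\epsilon^{c}$ on $J$.

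On the half-plane $\operatorname{Re}w<0$ define
$$\Phi(w)=\sum_{k=0}^m\Phi_k(w),\qquad\Phi_k(w)=r^{\alpha(m-k)}e^{\alpha(m-k)w}\,h_k(-\beta_1+re^w).$$
Because $\alpha(m-k)$ is real and nonnegative, $\Phi$ is holomorphic and bounded by $e^{Cm}$ on the whole half-plane. For $w\in[-2,-1]$ it equals $(re^w)^{\alpha m}h(-\beta_1+re^w)$, so there $|\Phi|\le e^{Cm}\epsilon^c$.

The map $z=(w+1)/(w-1)$ takes the half-plane onto the unit disc. A second use of the two-constants theorem gives $|\Phi|\le e^{Cm}\epsilon^c$ where $|z|\le1/2$. Hadamard's three-circles theorem then gives
$$|\Phi|\le e^{Cm}\epsilon^{\,c\log(1/|z|)}\qquad\text{for }1/2\le|z|<1.$$
If $-2\le\operatorname{Re}w\le-1$ and $|\operatorname{Im}w|\le2\pi m$, then
$$1-|z|^2=\frac{-4\operatorname{Re}w}{|w-1|^2}\ge\frac4{9+4\pi^2m^2}.$$
Since $\log(1/|z|)\ge(1-|z|^2)/2$, it follows that
$$|\Phi(w+2\pi ij)|\le e^{Cm}\epsilon^{c/m^2}\qquad\text{for }w\in[-2,-1],\ j=0,\dots,m. \tag{6}$$

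Put $\zeta=e^{2\pi i\alpha}$. From the definition of $\Phi_k$,
$$\Phi(w+2\pi ij)=\sum_{k=0}^m\big(\zeta^{m-k}\big)^j\,\Phi_k(w).$$
This is a Vandermonde system whose nodes $1,\zeta,\dots,\zeta^m$ lie on the unit circle at mutual distances at least $2\delta_m$. The rows of the inverse matrix are the coefficient vectors of the Lagrange interpolation polynomials at these nodes. In each row the absolute values sum to at most $2^m/(2\delta_m)^m=\delta_m^{-m}$. Combining this with (6), and using $(re^w)^{\alpha(m-k)}\ge e^{-Cm}$ on $[-2,-1]$, we obtain
$$\max_J|h_k|\le e^{Cm}\delta_m^{-m}\epsilon^{c/m^2}\qquad\text{for every }k.$$

Some $F_k$ has $\|F_k\|=1$. For this $k$ the induction hypothesis, applied to $\beta_2,\dots,\beta_N$ and the interval $J$, gives
$$\max_J|h_k|\ge\exp\big(-Cm^{2N-1}\log(2/\delta_m)\big).$$
Comparing the last two inequalities shows that $\epsilon>0$ and that $\log(1/\epsilon)\le Cm^{2N+1}\log(2/\delta_m)$. ∎

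---

**Table 1.** The least gene length that identifies all binary topologies when the distribution of gene multipliers is unknown. The rate matrix is regular with at least three states, and both it and the site rate distribution are known.

| Site rates | Least gene length | Source |
|---|---|---|
| Constant | 2 | Example after Lemma 1; Proposition 8(a) |
| Gamma, shape $a/b$ in lowest terms | Between $b$ and $8ab$ | Corollary 7(i) |
| Gamma, irrational shape | None | Corollary 7(i) |
| Log-normal | None | Proposition 8(b) |
| Gamma, almost every shape, with bounded lengths and internal edges at least $f$ | $(\log(1/f))^{\Theta(1)}$ | Corollary 7(ii) |
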